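\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\FS}{\mathcal{F}_{\mathcal{S}}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\gowers}[1]{\textsc{Gowers}\left({#1},3\right)}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\title{Magic that cannot be moved to fewer qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
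\maketitle

\begin{abstract}
We show that for every large $n$ there is an $n$-qubit mixed state $\rho$, outside the stabilizer polytope, with the following two properties. First, a postselected stabilizer protocol that consumes \emph{arbitrarily many} copies of $\rho$ and outputs at most $n-O(\log n)$ qubits always outputs a mixture of stabilizer states. Second, whatever the size of the output, its fidelity with any pure state exceeds the stabilizer fidelity of that state by at most $2^{-\Omega(n)}$. It follows that, for infinitely many $n$, there is an $n$-qubit magic state whose magic cannot be moved to $n-1$ qubits by such protocols. The proof turns the Gowers-$3$ norm into a hierarchy of positivity conditions on mixed states and establishes two inverse theorems for this hierarchy.
\end{abstract}

\section{Introduction}
Magic state distillation concentrates the magic of many noisy states onto a few qubits. We ask whether any concentration at all is always possible.

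Call a state a \emph{stabilizer mixture} if it is a convex combination of pure stabilizer states, and \emph{magic} otherwise. A \emph{stabilizer protocol} is a finite procedure built from Clifford gates, ancillas in the state $\ket 0$, computational basis measurements and discarding of qubits. It may be randomized and adaptive, and may postselect on any event of positive probability. It has no other resource, such as a magic catalyst. We write $\rho\to\sigma$ if some stabilizer protocol maps $\rho^{\otimes t}$ to $\sigma$ for some $t\geq1$.

\begin{problem}[Magic compression]\label{prob:compression}
What is the least $k=k(n)$ such that every $n$-qubit magic state $\rho$ satisfies $\rho\to\sigma$ for some magic state $\sigma$ on at most $k$ qubits?
\end{problem}

The question of which states can be distilled goes back to Bravyi and Kitaev~\cite{BK05}. Reichardt showed that one output qubit suffices when $\rho$ is pure~\cite{Rei05}, and that it does not suffice for a \emph{single copy} of a mixed state~\cite{Rei09}. Criteria for single-copy reductions are given in~\cite{LHY25,ZD26}. Campbell and Browne~\cite{CB10} found states that resist distillation protocols of any prescribed size. Magic states that resist protocols of every size are called \emph{bound}. They exist in odd local dimension~\cite{VFGE12}, and Kitzinger, Eisert and Kunjwal~\cite{KEK26} recently constructed them on $n\geq3$ qubits. Their states lie in a class that is closed under tensor products and stabilizer operations and equals the stabilizer polytope on one and two qubits. This addresses outputs of at most two qubits. We know of no earlier proof that $k(n)$ is unbounded. Here we show that $k(n)\geq n-O(\log n)$, and that $k(n)=n$ infinitely often.

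\paragraph{Gowers norm and positivity.}
Let $W_y$, for $y\in\FF_2^{2n}$, be the Hermitian Weyl (Pauli) operators. For an operator $A$, put
\[
\alpha_A(y)=\Tr(W_yA),\qquad A_y=W_yAW_y.
\]
The Gowers-$3$ norm of a pure state $\Psi=\proj\psi$ satisfies $\gowers{\ket\psi}^8=2^{-n}\sum_y\alpha_\Psi(y)^4$, see~\cite{AD25}. Its stabilizer fidelity $\FS(\ket\psi)$ is the largest value of $|\langle\phi|\psi\rangle|^2$ over stabilizer states $\ket\phi$. Arunachalam, Bravyi and Dutt related the two quantities, as did the concurrent works~\cite{BDH24,MT24}.

\begin{theorem}[\cite{ABD24}]\label{thm:ABD}
There are constants $c_0,C_0>0$ such that every pure state, on any number of qubits, satisfies $\FS(\ket\psi)\geq c_0\,\gowers{\ket\psi}^{C_0}$.
\end{theorem}

For an $n$-qubit operator $A\succeq0$ and an integer $j\geq1$, we define a Hermitian operator on $j+1$ registers of $n$ qubits each:
\begin{equation}\label{eq:theta}
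\Theta_j(A)=2^{-n}\sum_{y\in\FF_2^{2n}}\alpha_A(y)\,(A_y)^{\otimes j}\otimes W_y.
\end{equation}
The Gowers norm is given by one matrix element of the first of these operators, namely $\gowers{\ket\psi}^8=\Tr[\Theta_1(\Psi)(\Psi\otimes\Psi)]$. We use the whole operator, and say that $A$ \emph{has level $j$} if $\Theta_j(A)\succeq0$. This property survives tensor products and every branch of a stabilizer protocol. We prove two inverse theorems for it. The first has no error term.

\begin{theorem}\label{thm:exact}
Let $J(k)=80\,k^2\,2^{k/2}$. Every $k$-qubit state that has level $j\geq J(k)$ is a stabilizer mixture.
\end{theorem}

The second builds on Theorem~\ref{thm:ABD} and does not depend on the number of qubits.

\begin{theorem}\label{thm:dimfree}
There are constants $c_1,C_1>0$ such that, for every state $\sigma$ of level $j$ and every pure state $\ket\psi$ on the same number of qubits,
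\[
\bra\psi\sigma\ket\psi\leq\FS(\ket\psi)+C_1\,j^{-c_1}.
\]
\end{theorem}

In the other direction, we construct $n$-qubit magic states of level $2^{n/2}/\mathrm{poly}(n)$. Together these facts give our main result. Throughout, $\log$ has base $2$.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for all sufficiently large $n$, there is an $n$-qubit magic state $\rho$ for which the following hold whenever $\rho\to\sigma$.
\begin{enumerate}
\item[$(i)$] If $\sigma$ has at most $n-13\log n-19$ qubits, then $\sigma$ is a stabilizer mixture.
\item[$(ii)$] Whatever the number of qubits of $\sigma$, every pure state $\ket\psi$ satisfies $\bra\psi\sigma\ket\psi\leq\FS(\ket\psi)+2^{-cn}$.
\end{enumerate}
\end{theorem}

Since $\rho\to\rho$, part $(i)$ is optimal up to the $O(\log n)$ term. It also shows that there is no weakest magic state: for every magic $\tau$, some magic $\rho$ cannot produce $\tau$, even in the limit of vanishing error. In part $(ii)$, note that the fidelity $\FS(\ket\psi)$ is attained without using $\rho$ at all.

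\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[$(a)$] For all sufficiently large $n$, there is an integer $m$ with $n-13\log n-19<m\leq n$ and an $m$-qubit magic state $\omega$ such that every $\sigma$ on fewer than $m$ qubits with $\omega\to\sigma$ is a stabilizer mixture.
\item[$(b)$] For every $k\geq1$ and $\varepsilon>0$, there is a state $\omega$ at trace distance at least $1-\varepsilon$ from all stabilizer mixtures with the following property. If $\omega\to\sigma$, then $\bra\psi\sigma\ket\psi\leq\FS(\ket\psi)+\varepsilon$ for all $\ket\psi$, and $\sigma$ is a stabilizer mixture if it has at most $k$ qubits.
\end{enumerate}
\end{corollary}

\section{Proof of main result}
\subsection{Notation}
For $y=(a,b)\in\FF_2^{2n}$ we take $W_y=\bigotimes_{r=1}^n i^{a_rb_r}X^{a_r}Z^{b_r}$. Then $W_xW_y=(-1)^{[x,y]}W_yW_x$, where $[\cdot,\cdot]$ is the symplectic form, and $W_xW_y$ equals $W_{x+y}$ up to a phase. For $n$-qubit operators $A$ and $B$ we have
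\begin{equation}\label{eq:weyl}
A=2^{-n}\sum_y\alpha_A(y)W_y,\qquad \Tr(AB)=2^{-n}\sum_y\alpha_A(y)\alpha_B(y),\qquad \Exp_y A_y=2^{-n}\Tr(A)\,I.
\end{equation}
A subspace is isotropic if the form vanishes on it, and Lagrangian if in addition it has dimension $n$. There are $\prod_{r=1}^n(2^r+1)\leq2^{n(n+3)/2}$ Lagrangian subspaces. The coefficients $\alpha(y)$ of a pure stabilizer state are $\pm1$ on a Lagrangian subspace and $0$ elsewhere. A Clifford unitary can map the Weyl operators of any $m$-dimensional isotropic subspace to $\langle Z_1,\dots,Z_m\rangle$, up to signs.

We write $\|\cdot\|$ for the operator norm and $\lambda_{\min}$ for the least eigenvalue. Let $\calK_k$ be the cone of nonnegative multiples of $k$-qubit stabilizer mixtures, with $\calK_0=[0,\infty)$. We need the following standard consequence of diagonal dominance.

\begin{fact}\label{fact:ball}
If $E$ is a Hermitian $k$-qubit operator and $\mu\geq2^{(k+1)/2}\|E\|$, then $\mu I+E\in\calK_k$.
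\end{fact}
\begin{proof}
For each pair of basis strings $u<v$, write $E_{uv}=p+iq$ with $p,q$ real. The operator
\[
E_{uv}\ket u\bra v+\overline{E_{uv}}\ket v\bra u+(|p|+|q|)(\proj u+\proj v)
\]
is a nonnegative combination of the projectors onto the four stabilizer states $(\ket u+i^a\ket v)/\sqrt2$. Subtract all these operators from $\mu I+E$. What remains is diagonal, and its $u$th entry is at least $\mu-\sqrt2\sum_v|E_{uv}|$. By Cauchy--Schwarz, $\sum_v|E_{uv}|\leq2^{k/2}\|E\|$, so this entry is nonnegative.
\end{proof}

\begin{fact}[{\cite[Theorem 4.1]{Tro12}}]\label{fact:tropp}
Let $A_1,\dots,A_M$ be Hermitian $d\times d$ matrices, let $v=\|\sum_iA_i^2\|$, and let $\xi_1,\dots,\xi_M$ be independent uniform signs. Then $\Pr[\|\sum_i\xi_iA_i\|\geq t]\leq2d\,e^{-t^2/(2v)}$ for all $t\geq0$.
\end{fact}

\subsection{Main lemmas}
We first show that stabilizer protocols preserve the level. Note that having level $j$ is unaffected by multiplication by a positive scalar, and that the zero operator has every level.

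\begin{lemma}\label{lem:closure}
If $\rho$ has level $j$ and $\rho\to\sigma$, then $\sigma$ is a convex combination of states of level $j$. More precisely, if $A$ and $B$ have level $j$, then so do
\begin{enumerate}
\item[$(1)$] $A\otimes B$ and $A\otimes\proj0$,
\item[$(2)$] $UAU^\dagger$ for every Clifford unitary $U$,
\item[$(3)$] $(\bra b\otimes I)A(\ket b\otimes I)$ for $b\in\{0,1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), the sum in~\eqref{eq:theta} factorizes, so $\Theta_j(A\otimes B)=\Theta_j(A)\otimes\Theta_j(B)$ after reordering qubits. Also $\Theta_j(\proj0)=\proj0^{\otimes j}\otimes(I+Z)/2\succeq0$.

For (2), conjugation by $U$ permutes the Weyl operators up to signs. Each summand of~\eqref{eq:theta} is unchanged when $W_y$ is replaced by $-W_y$. Hence $\Theta_j(UAU^\dagger)$ is the conjugate of $\Theta_j(A)$ by $U^{\otimes(j+1)}$.

For (3), we may take $b=0$ by (2). Let $A'=(\bra0\otimes I)A(\ket0\otimes I)$, and apply $\bra0\cdot\ket0$ to the first qubit of each of the $j+1$ registers of $\Theta_j(A)$. Write $W_y=P\otimes W_{y'}$ with $P$ a single-qubit Pauli. The last register kills the terms with $P\in\{X,Y\}$. For $P\in\{I,Z\}$, the factor $A_y$ becomes $A'_{y'}$ and $W_y$ becomes $W_{y'}$. The two corresponding coefficients sum to $\Tr[((I+Z)\otimes W_{y'})A]=2\alpha_{A'}(y')$. The result is therefore $\Theta_j(A')$, which is positive semidefinite as a compression of $\Theta_j(A)$.

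Finally, consider a protocol acting on $\rho^{\otimes t}$. We may assume that every qubit is measured before it is discarded. Fixing the random choices and all measurement outcomes gives a branch. Its unnormalized output is obtained from $\rho$ by operations (1)--(3), so it has level $j$. The state $\sigma$ is a nonnegative combination of the outputs of the accepted branches.
\end{proof}

The next lemma drives both inverse theorems. It says that, in a state of high level, a Weyl operator either has a tiny expectation or is an approximate symmetry. The approximation is multiplicative, so it also controls the smallest eigenvalues. For a state $\sigma$, define
\[
\ell(y)=\min\{s\geq0:\ \sigma_y\preceq e^s\sigma\},
\]
with $\ell(y)=\infty$ if there is no such $s$. Conjugating by $W_y$ shows that, when $\ell(y)$ is finite,
\begin{equation}\label{eq:twosided}
e^{-\ell(y)}\sigma\preceq\sigma_y\preceq e^{\ell(y)}\sigma.
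\end{equation}

\begin{lemma}\label{lem:symmetry}
For every state $\sigma$ we have $\ell(x+y)\leq\ell(x)+\ell(y)$. If $\sigma$ has level $j$, then $|\alpha_\sigma(y)|\leq e^{-j\ell(y)}$ for all $y$, where $e^{-\infty}=0$.
\end{lemma}
\begin{proof}
If $\ell(x)$ and $\ell(y)$ are finite, then $\sigma_{x+y}=W_x\sigma_yW_x\preceq e^{\ell(y)}\sigma_x\preceq e^{\ell(x)+\ell(y)}\sigma$. This gives the first assertion.

The second is trivial for $y=0$. For $y\neq0$, apply the positive functional $\Tr[(I\pm W_y)\,\cdot\,]$ to the last register of $\Theta_j(\sigma)$. Only two terms of~\eqref{eq:theta} survive, and we get
\[
\sigma^{\otimes j}\pm\alpha_\sigma(y)\,\sigma_y^{\otimes j}\succeq0.
\]
Evaluating on $\ket v^{\otimes j}$ gives $|\alpha_\sigma(y)|\bra v\sigma_y\ket v^j\leq\bra v\sigma\ket v^j$ for every vector $\ket v$. Taking $j$th roots, $|\alpha_\sigma(y)|^{1/j}\sigma_y\preceq\sigma$, which is the required bound.
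\end{proof}

The following lemma connects the level to Theorem~\ref{thm:ABD}.

\begin{lemma}\label{lem:gowers}
If the state $\sigma$ has level $j\geq1$, then $\bra\psi\sigma\ket\psi\leq\gowers{\ket\psi}$ for every pure state $\ket\psi$.
\end{lemma}
\begin{proof}
Let $D$ be the dimension, $\Psi=\proj\psi$ and $\alpha=\alpha_\Psi$. Tracing out $j-1$ registers shows that $\Theta_1(\sigma)\succeq0$, and~\eqref{eq:theta} gives $\Tr\Theta_1(\sigma)=1$. By orthogonality of the Weyl operators,
\[
\Tr[\Theta_1(\sigma)\Theta_1(\Psi)]=\frac1D\sum_y\alpha_\sigma(y)\alpha(y)\Tr(\sigma_y\Psi_y)=\Tr(\sigma\Psi)^2.
\]
Hence $\bra\psi\sigma\ket\psi^8\leq\|\Theta_1(\Psi)\|^4\leq\Tr[\Theta_1(\Psi)^4]$. Expanding the last trace,
\[
\Tr[\Theta_1(\Psi)^4]=\frac1{D^4}\sum_{y_1,\dots,y_4}\alpha(y_1)\cdots\alpha(y_4)\,\Tr(\Psi_{y_1}\cdots\Psi_{y_4})\,\Tr(W_{y_1}\cdots W_{y_4}).
\]
The final factor vanishes unless $(y_1,\dots,y_4)=(y,\,y+u,\,y+u+v,\,y+v)$ for some $y,u,v$. In that case it has modulus $D$, and $|\Tr(\Psi_{y_1}\cdots\Psi_{y_4})|=\alpha(u)^2\alpha(v)^2$. H\"older's inequality in $y$ and the identity $\sum_u\alpha(u)^2=D$ now give
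\[
\Tr[\Theta_1(\Psi)^4]\leq\frac1{D^3}\sum_{u,v}\alpha(u)^2\alpha(v)^2\sum_y\alpha(y)^4=\frac1D\sum_y\alpha(y)^4=\gowers{\ket\psi}^8.\qedhere
\]
\end{proof}

Lastly, we need a way to certify that a state has high level.

\begin{lemma}\label{lem:sufficient}
Let $R=\sum_{y\neq0}a_yW_y$ with $a_y$ real, and put $r=\|R\|$ and $s=\sum_{y\neq0}|a_y|$. If $j\geq1$ and $3jr(1+s)\leq1$, then $\rho=2^{-n}(I+R)$ is a state of level $j$.
\end{lemma}
\begin{proof}
The hypothesis gives $r\leq jr\leq1/3$, so $\rho$ is a state. Setting $a_0=1$, we have $\alpha_\rho(y)=a_y$ and
\[
2^{n(j+1)}\Theta_j(\rho)=I\otimes(I+R)+\sum_ya_y\left[(I+R_y)^{\otimes j}-I\right]\otimes W_y.
\]
Each bracket has norm at most $(1+r)^j-1\leq2jr$. The least eigenvalue of the right side is thus at least $1-r-2jr(1+s)\geq0$.
\end{proof}

\subsection{Putting everything together}
\paragraph{Exact inverse theorem.}
The idea is that a state of high level is either very close to maximally mixed, or block diagonal for some Weyl operator up to an error much smaller than its least eigenvalue. To absorb this error we keep a multiple of the identity in reserve. Since $I\in\calK_k$, the following claim implies Theorem~\ref{thm:exact}.

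\begin{claim}\label{claim:induction}
If a $k$-qubit operator $\sigma\succeq0$ has level $j\geq J(k)$, then $\sigma-2^{-k}\lambda_{\min}(\sigma)I\in\calK_k$.
\end{claim}
\begin{proof}
We use induction on $k$. The cases $k=0$ and $\sigma=0$ are trivial, so assume $k\geq1$ and, after scaling, $\Tr\sigma=1$. Put $D=2^k$, $\lambda=\lambda_{\min}(\sigma)$ and $L=\max_y\ell(y)\in[0,\infty]$. If $L$ is finite, averaging~\eqref{eq:twosided} over $y$ and using~\eqref{eq:weyl} gives
\begin{equation}\label{eq:spectrum}
e^{-L}I\preceq D\sigma\preceq e^{L}I.
\end{equation}

\emph{Case 1: $L\leq1/(8\sqrt D)$.} By~\eqref{eq:spectrum}, $D\sigma=I+E$ with $\|E\|\leq e^L-1\leq1/(4\sqrt D)$. Fact~\ref{fact:ball} gives $I/2+E\in\calK_k$, that is, $\sigma-I/(2D)\in\calK_k$. Since $\lambda\leq1/D$, we have $2^{-k}\lambda\leq1/(2D)$, and the claim follows.

\emph{Case 2: $L>1/(8\sqrt D)$, possibly infinite.} Let $V$ be the span of $\{y:\ell(y)<L/(2k)\}$. Every $v\in V$ is a sum of at most $2k$ of these generators, so $\ell(v)<L$ by Lemma~\ref{lem:symmetry}. Thus $V$ is a proper subspace of $\FF_2^{2k}$, and there is a $z\neq0$ with $[z,v]=0$ for all $v\in V$. If $[z,y]=1$, then $y\notin V$, so $\ell(y)\geq L/(2k)$ and Lemma~\ref{lem:symmetry} gives
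\begin{equation}\label{eq:small}
|\alpha_\sigma(y)|\leq e^{-jL/(2k)}.
\end{equation}
The hypothesis and conclusion are Clifford invariant, so we may assume $W_z=Z_1$. Write
\[
\sigma=\proj0\otimes B^{(0)}+\proj1\otimes B^{(1)}+E,\qquad E=\frac1D\sum_{y:\,[z,y]=1}\alpha_\sigma(y)W_y.
\]
Each block $B^{(b)}$ has level $j\geq J(k-1)$ by Lemma~\ref{lem:closure}, and $\lambda_{\min}(B^{(b)})\geq\lambda$. The induction hypothesis therefore gives $B^{(b)}-(2\lambda/D)I\in\calK_{k-1}$. Now
\[
\sigma-\frac\lambda DI=\sum_{b\in\{0,1\}}\proj b\otimes\Big(B^{(b)}-\frac{2\lambda}DI\Big)+\Big(\frac\lambda DI+E\Big),
\]
so it remains to show that $(\lambda/D)I+E\in\calK_k$.

If $L=\infty$, then $E=0$ by~\eqref{eq:small} and we are done. Otherwise, $\|E\|\leq(D/2)e^{-jL/(2k)}$ by~\eqref{eq:small}, and $\lambda\geq e^{-L}/D$ by~\eqref{eq:spectrum}. Hence
\[
\frac{\sqrt{2D}\,\|E\|}{\lambda/D}\leq D^{7/2}\exp\Big(-L\Big(\frac j{2k}-1\Big)\Big).
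\]
We have $j/(2k)-1\geq j/(4k)\geq20k\sqrt D$ and $L>1/(8\sqrt D)$. The right side is thus at most $2^{7k/2}e^{-5k/2}<1$, and Fact~\ref{fact:ball} applies.
\end{proof}

\paragraph{Dimension-free inverse theorem.}
We next show that a state of high level with noticeable overlap with one stabilizer state is nearly dominated by a stabilizer mixture. As in the stabilizer covering argument of~\cite{ABD24}, we put a large subgroup in Clifford normal form, which leaves only logarithmically many qubits to deal with.

\begin{claim}\label{claim:dominate}
Let $\sigma$ be a $k$-qubit state of level $j$, and let $\ket\phi$ be a stabilizer state with $\beta=\bra\phi\sigma\ket\phi>0$. If $j\geq J(\lfloor\log(2/\beta)\rfloor)$, then there is a stabilizer mixture $\tau$ with
\[
\sigma\preceq e^\eta\tau,\qquad\text{where }\eta=\frac{6\ln(2/\beta)}{\beta j}.
\]
\end{claim}
\begin{proof}
Let $T$ be the Lagrangian subspace of $\ket\phi$, and let $S=\{y\in T:|\alpha_\sigma(y)|\geq\beta/2\}$. By~\eqref{eq:weyl},
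\[
\beta\leq\Exp_{y\in T}|\alpha_\sigma(y)|\leq\frac\beta2+\frac{|S|}{2^k},
\]
so $|S|\geq\beta2^{k-1}$. Let $V\subseteq T$ be the span of $S$.

Every $v\in V$ is a sum of at most $6/\beta$ elements of $S$. To see this, let $0=v_0,v_1,\dots,v_h=v$ be the partial sums of a shortest representation. The sets $v_{3i}+S$, for $0\leq i\leq\lfloor h/3\rfloor$, are disjoint, because an intersection would let us replace at least three summands by two. They all lie in $T$, so $(h/3)|S|\leq2^k$, as required.

By Lemma~\ref{lem:symmetry}, $\ell\leq\ln(2/\beta)/j$ on $S$, and therefore $\ell\leq\eta$ on $V$. Let $\tau=\Exp_{y\in V}\sigma_y$. Averaging~\eqref{eq:twosided} over $V$ gives $\sigma\preceq e^\eta\tau$.

It remains to check that $\tau$ is a stabilizer mixture. The subspace $V$ is isotropic, so after a Clifford conjugation it corresponds to $\langle Z_1,\dots,Z_m\rangle$, where $2^{k-m}\leq2^k/|S|\leq2/\beta$. Then
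\[
\tau=\sum_{b\in\{0,1\}^m}\proj b\otimes(\bra b\otimes I)\,\sigma\,(\ket b\otimes I).
\]
Each block has level $j$ by Lemma~\ref{lem:closure} and acts on $k-m\leq\lfloor\log(2/\beta)\rfloor$ qubits. By Claim~\ref{claim:induction} it lies in $\calK_{k-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimfree}]
By increasing $C_1$, we may assume that $j$ exceeds any given absolute constant. Let $\beta$ be the maximum of $\bra\phi\sigma\ket\phi$ over stabilizer states. Let $f=\|\sigma\|$, with unit eigenvector $\ket v$. Lemma~\ref{lem:gowers} gives $\gowers{\ket v}\geq f$. Since $\sigma\succeq f\proj v$, Theorem~\ref{thm:ABD} yields
\[
\beta\geq f\,\FS(\ket v)\geq c_0f^{C_0+1}.
\]
If $\beta\leq j^{-1/2}$, then $\bra\psi\sigma\ket\psi\leq f\leq(c_0\sqrt j)^{-1/(C_0+1)}$, which suffices.

If $\beta>j^{-1/2}$, then $J(\lfloor\log(2/\beta)\rfloor)=O(j^{1/4}\log^2j)$, which is at most $j$. Claim~\ref{claim:dominate} applies with $\eta=O(j^{-1/2}\log j)$, and gives
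\[
\bra\psi\sigma\ket\psi\leq e^\eta\bra\psi\tau\ket\psi\leq e^\eta\FS(\ket\psi)\leq\FS(\ket\psi)+O(j^{-1/2}\log j).\qedhere
\]
\end{proof}

\paragraph{Incompressible states.}
Let $d=2^n$. Choose a uniformly random $d$-element subset $G$ of $\FF_2^{2n}\setminus\{0\}$ and independent uniform signs $\xi_y$. Define
\begin{equation}\label{eq:rho}
H=\sum_{y\in G}\xi_yW_y,\qquad\rho=\frac1d\Big(I+\frac{n^2}d\,H\Big).
\end{equation}

\begin{claim}\label{claim:random}
With probability $1-o(1)$ as $n\to\infty$, we have $\|H\|\leq2\sqrt{nd}$, and $\Tr(H\tau)\leq n^2-1$ for every stabilizer mixture $\tau$.
\end{claim}
\begin{proof}
For fixed $G$, Fact~\ref{fact:tropp} with $v=d$ shows that the first bound fails with probability at most $2^{n+1}e^{-2n}$.

For the second, a stabilizer state with Lagrangian subspace $T$ has expectation at most $|G\cap T|$ for $H$. List the elements of $G$ in random order. The set $T\setminus\{0\}$ contains a $1/(d+1)$ fraction of the nonzero strings. As we sample without replacement, any $b$ specified entries of the list all lie in $T$ with probability at most $(d+1)^{-b}$. Hence
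\[
\Pr[|G\cap T|\geq b]\leq\binom db(d+1)^{-b}\leq\frac1{b!}.
\]
Take $b=n^2$. A union bound over $T$ gives failure probability at most $2^{n(n+3)/2}/(n^2)!=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $H$ satisfying both bounds of Claim~\ref{claim:random}, and let $\rho$ be as in~\eqref{eq:rho}. In the notation of Lemma~\ref{lem:sufficient}, we have $s=n^2$ and $r\leq2n^{5/2}2^{-n/2}$. Put
\[
N=2^{n/2}n^{-9/2},\qquad j=\lfloor N/7\rfloor.
\]
For large $n$ we have $j\geq N/9\geq1$ and $3jr(1+s)\leq\frac67(1+n^{-2})\leq1$. So $\rho$ is a state of level $j$. It is magic, because $\Tr(H\rho)=n^2>n^2-1$.

Suppose $\rho\to\sigma$. By Lemma~\ref{lem:closure}, $\sigma$ is a convex combination of states of level $j$. If $\sigma$ has $k\leq n-13\log n-19$ qubits, then
\[
J(k)\leq80\,n^2\cdot2^{n/2}\,n^{-13/2}\,2^{-19/2}\leq N/9\leq j,
\]
and Theorem~\ref{thm:exact} gives $(i)$. Part $(ii)$ follows from Theorem~\ref{thm:dimfree} by linearity, since $j=2^{\Omega(n)}$.
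\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The relation $\to$ is transitive: run the first protocol as many times as the second requires, and postselect on all runs being accepted.

For $(a)$, take $\rho$ from Theorem~\ref{thm:main}. Among the magic states $\omega$ with $\rho\to\omega$, choose one with the least number $m$ of qubits. Then $m\leq n$ because $\rho\to\rho$, and $m>n-13\log n-19$ by the theorem. If $\omega\to\sigma$ and $\sigma$ has fewer than $m$ qubits, then $\rho\to\sigma$, so $\sigma$ is a stabilizer mixture by minimality.

For $(b)$, take $n$ large enough that Theorem~\ref{thm:main} applies, $k\leq n-13\log n-19$ and $2^{-cn}\leq\varepsilon$. Let $\omega=\rho^{\otimes t}$ with $\rho$ as in~\eqref{eq:rho}. The assertions about $\sigma$ follow from transitivity. For the distance we use a sequential measurement, in the spirit of~\cite{Pia09}. On each of the $t$ blocks in turn, measure $\xi_yW_y$ for a fresh uniform $y\in G$. On $\omega$, the outcomes are independent signs with mean $n^2/d$. On a stabilizer mixture, each block is still a stabilizer mixture after conditioning on the earlier measurements, so each conditional mean is at most $(n^2-1)/d$. Compare the average outcome with $(n^2-1/2)/d$. By the Azuma--Hoeffding inequality, this test errs with probability at most $e^{-t/(8d^2)}$ in either case. The trace distance is therefore at least $1-2e^{-t/(8d^2)}$, which exceeds $1-\varepsilon$ for large $t$.
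\end{proof}

\subsection{Discussion}
\paragraph{Comparison to earlier criteria.}
The strategy of finding a positivity condition that is stable under tensor products and postselection comes from bound entanglement~\cite{HHH98}. Analogues for magic appear in~\cite{VFGE12,KEK26}, and the existence of bound magic on qubits is due to~\cite{KEK26}. The operator $\Theta_1(\rho)$ is the image of $\rho\otimes\rho$ under $W_x\otimes W_y\mapsto(-1)^{[x,y]}W_x\otimes W_y$, a map closely related to the anti-identity operators of Gross, Nezami and Walter~\cite{GNW21}.

Our results need the whole sequence of levels. Let $\mathcal T_j$ be the class of mixtures of states of level $j$. These classes decrease with $j$. Each is closed under tensor products and stabilizer protocols, and each contains magic states. Their intersection is exactly the class of stabilizer mixtures. There are thus infinitely many distinct closed classes between stabilizer mixtures and all states. Theorem~\ref{thm:exact} and the state~\eqref{eq:rho} also show that, up to polynomial factors in $n$, the least $j$ for which $\mathcal T_j$ contains no $n$-qubit magic state is $2^{n/2}$.

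\paragraph{Explicit states.}
The construction~\eqref{eq:rho} is randomized. An explicit one with weaker parameters generalizes Reichardt's two-qubit example~\cite{Rei09}. Let $m=2n+1$, let $P_1,\dots,P_m$ be pairwise anticommuting Weyl operators, and let $\rho=2^{-n}(I+\frac2m\sum_iP_i)$. The observable $\sum_iP_i$ has expectation $2$ in $\rho$ and at most $1$ in any stabilizer state. For $m\geq324$, Lemma~\ref{lem:sufficient} applies with $r=2/\sqrt m$, $s=2$ and $j=\lfloor\sqrt m/18\rfloor$. This gives part $(i)$ of Theorem~\ref{thm:main} for outputs of $\log n-O(\log\log n)$ qubits, and part $(ii)$ with error $n^{-\Omega(1)}$.

\paragraph{Open questions.}
We have shown that $k(n)=n$ for infinitely many $n$, with gaps of length $O(\log n)$, but not for every large $n$. Our results do not cover protocols with magic catalysts. They also leave open the original question of~\cite{BK05}, which asks whether every single-qubit magic state can be distilled.

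\end{document}
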